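# Decentralized Encoding of Long Vectors with Nearly Optimal Rounds and Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all-to-all encode, in which each of $N$ processors holds a vector of $W$ field elements and requires a prescribed linear combination of all the vectors. Communication proceeds in rounds through a fixed number $p$ of ports. Wang and Raviv complete this operation in the minimum number of rounds, $\lceil\log_{p+1}N\rceil$, at a bandwidth cost of order $W\sqrt N$. Transposing the data twice lowers the cost to $O(W\log N)$ when $W\ge N$, but doubles the rounds.

We show that universal algorithms which linearly encode each coordinate separately cannot avoid this trade-off, and that coding across coordinates nearly eliminates it for long vectors. For every linear code over every finite field, and $W\ge 2^{N^2}$, we achieve cost $O(W\log^2N)$ in $\log_{p+1}N+O(\log\log N)$ rounds. When $N$ is a power of $p+1$, any fixed number $\Delta$ of rounds beyond the minimum already gives cost $O(WN^{1/(2(p+1)^\Delta)})$. For fixed $\varepsilon>0$ and large $N$, vectors of polynomial length suffice for cost $WN^\varepsilon$ in $(1+\varepsilon)\log_{p+1}N$ rounds. The algorithms rest on a non-commutative identity that writes $\mathbf A\otimes\mathbf I$, for every matrix $\mathbf A$, as a sum of a few FFT-like transforms.

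## I. Introduction

A coded storage or computation system must first encode its data. If the data originates at many processors and there is no coordinator, encoding is a communication problem. Wang and Raviv [1], [2] reduced it to the following operation, which we state for vectors.

**Definition 1 (All-to-all encode).** Each processor $\mathrm P_i$, $i\in[0,N-1]$, holds a row vector $\mathbf x_i\in\mathbb F_q^W$. A matrix $\mathbf A\in\mathbb F_q^{N\times N}$ is known to all of them. An algorithm *computes* $\mathbf A$ if every $\mathrm P_j$ ends with
$$\widetilde{\mathbf x}_j=\sum_i A_{ij}\mathbf x_i .$$

Decentralized encoding with $K$ sources and $R=N-K$ sinks is the case in which $\mathbf A$ vanishes outside a $K\times R$ block, or outside $K$ rows for a non-systematic code. All of our algorithms therefore apply to it.

For an arbitrary matrix, the prepare-and-shoot algorithm of [1] moves about $\sqrt N$ vectors through each processor. For the Fourier matrix, with permuted columns, about $\log N$ vectors suffice in the same number of rounds. This gap motivates the algorithms that [1] designs for particular codes. Its algorithm for systematic Reed–Solomon codes needs special evaluation points and twice as many rounds.

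We ask whether a code needs any structure in order to be encoded with few rounds and little bandwidth at once. For sufficiently long vectors, it does not.

### Communication model

We use the model of [1]. The network is complete. In one round, every processor sends at most $p$ messages and receives at most $p$ messages. Local computation and storage are free. The two costs are:

- $C_1$, the number of rounds;
- $C_2=\sum_t m_t$, where $m_t$ is the number of elements of $\mathbb F_q$ in the longest message of round $t$.

The *scheduling* specifies the endpoints and the length of every message, and never depends on the data. An algorithm is *universal* if one scheduling serves every $\mathbf A$. Universal algorithms have $C_1\ge\log_{p+1}N$ [1, Lemma 1]. They also have $C_2\ge W/p$, since a processor may have to learn another processor's vector.

**Definition 2 (Scalar algorithm).** Regard the data as vectors of length $W/e$ over $\mathbb F_{q^e}$, for some $e\mid W$. An algorithm is *scalar* if every transmitted symbol is assigned to one coordinate of these vectors, and every transmitted or output symbol is an $\mathbb F_{q^e}$-linear combination of symbols of that same coordinate held by the processor.

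Different coordinates may use different routes. The algorithms of [1] are scalar, and so is the transposition method of Section II.

Throughout, $N\ge p+1$, and we write
$$b=p+1,\qquad L=\lfloor\log_bN\rfloor,\qquad \nu=\begin{cases}0&\text{if }N=b^L,\\2&\text{otherwise.}\end{cases}$$
Implied constants depend only on $p$ and on parameters that are declared fixed.

### Our contributions

- We give a universal linear algorithm, *rotate-and-sum*, for $W\ge2^{N^2}$. For fixed $\Delta$, it has $C_1\le L+\Delta+\nu$ and $C_2=O(WN^{1/(2b^\Delta)})$, so each added round takes a $b$-th root of the overhead. With $\Delta=\lceil\log_bL\rceil$, it has $C_2=O(W\log^2N)$ (Section IV-B).
- We show that both an added round and coding across coordinates are necessary. If $N=b^L$ and $C_1=L$, prepare-and-shoot is exactly optimal, even among non-linear universal algorithms. A universal scalar algorithm needs $(2-o(1))L$ rounds to reach $C_2=WN^{o(1)}$ (Section IV-A).
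- For fixed $\varepsilon>0$ and large $N$, we show that $(1+\varepsilon)L$ rounds suffice for $C_2=O(W\log N)$ when $W\ge2^{N^2}$ (Section V). They suffice for $C_2\le WN^\varepsilon$ once $W$ exceeds a polynomial in $N$ (Section VI).

| Rounds | $C_2/W$ of any universal scalar algorithm | $C_2/W$ achieved | Sufficient $W$ | Reference |
|---|---|---|---|---|
| $L$ | $\Omega(\sqrt N)$ | $O(\sqrt N)$ | any | [1] |
| $L+\Delta$ | $\Omega(\sqrt N)$ | $O(N^{1/(2b^\Delta)})$ | $2^{N^2}$ | Theorem 3 |
| $L+\lceil\log_bL\rceil$ | $\Omega(\sqrt{N/\log N})$ | $O(\log^2N)$ | $2^{N^2}$ | Corollary 1 |
| $(1+\varepsilon)L$ | $\Omega(N^{(1-\varepsilon)/2})$ | $O(\log N)$ | $2^{N^2}$ | Theorem 4 |
| $(1+\varepsilon)L$ | $\Omega(N^{(1-\varepsilon)/2})$ | $N^\varepsilon$ | $N^{O(1)}$ | Corollary 2 |

*Table I. Costs for large $N=b^L$, with $\Delta$ and $\varepsilon\in(0,1)$ fixed. The second column follows from Lemma 2.*

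## II. Related works

Jeong, Low and Grover [3] studied decentralized encoding within a coded FFT. The closest work is [1], [2], which proves that $C_2$ has order $\sqrt N$ for universal linear algorithms with $W=1$. It handles vectors by multiplying the cost by $W$. We use its prepare-and-shoot pattern as a subroutine.

For $W\ge N$ there is a folklore alternative. Using the index operation of Bruck et al. [4], give each processor a $1/N$ fraction of the coordinates of all vectors, encode locally, and transpose back. This has $C_1=2\lceil\log_bN\rceil$ and $C_2=O(W\log N)$. Relative to this method, our gain is the removal of nearly half the rounds. At the resulting number of rounds, universal scalar algorithms need polynomial overhead.

Vector and non-commutative network codes are known to outperform scalar codes on particular networks [5], [6]. Coding can also beat routing in undirected multiple-unicast networks [7]. The idea that very many copies of an arbitrary function can be cheap per copy appears in Potechin's amortized branching programs [8] and in the amortized secret sharing of Applebaum and Arkis [9]. Both motivated our approach. Potechin's programs read the input more than once, whereas our round budget permits a single pass.

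For two factors, the identity in Lemma 3 is the anticommutation relation of a Clifford algebra. Generalized Clifford algebras [10] give identities that sum over all orders of the factors, whereas ours uses only the cyclic orders. Operators that move particles around a cycle also occur in [11]. We do not know an earlier source for Lemma 3 or Theorem 2.

The chains defined below are versions of butterfly matrices [12] with matrix entries. Exchanging address digits with local digits, as in Section V, is a standard technique for parallel FFTs [13]. A related work-register construction appears in [14].

## III. General framework

Let $\Sigma=[0,p]$. For $i\in\Sigma^\ell$ and $D\subseteq[\ell]=\{1,\dots,\ell\}$, write $i_D$ for the restriction of $i$ to $D$. Processors indexed by such strings communicate *along digit $t$* if each exchanges messages with the $p$ processors that differ from it only in that digit.

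We use two standard operations on $b^h$ processors [4]. In *all-gather*, each processor starts with a vector of length $U$ and ends with all these vectors. Forwarding everything along digits $1,\dots,h$ in turn completes it in $h$ rounds, with message lengths
$$U,\ bU,\ \dots,\ b^{h-1}U. \tag{1}$$
In *reduce-scatter*, each processor starts with one vector of length $U$ for every processor, and ends with the sum of the vectors meant for it. Reversing all-gather and adding partial sums completes it, with the lengths (1) in reverse order.

**Definition 3 (Chain).** Let $(D_1,\dots,D_u)$ be an ordered partition of $[\ell]$ into possibly empty *segments*. A block matrix $(\mathbf M_{ij})_{i,j\in\Sigma^\ell}$ is a *chain* with these segments if
$$\mathbf M_{ij}=\mathbf F_1(i_{D_1},j_{D_1})\,\mathbf F_2(i_{D_2},j_{D_2})\cdots\mathbf F_u(i_{D_u},j_{D_u})$$
for some functions $\mathbf F_t$ whose values are square matrices of a common order.

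To *apply* a block matrix to vectors $(\mathbf y_i)$ is to produce $(\sum_i\mathbf y_i\mathbf M_{ij})_j$. A chain can be applied one segment at a time. Set $\mathbf y^{(0)}=\mathbf y$ and
$$\mathbf y_j^{(t)}=\sum_{i:\ i=j\text{ outside }D_t}\mathbf y_i^{(t-1)}\,\mathbf F_t(i_{D_t},j_{D_t}),\qquad t\in[u]. \tag{2}$$
Expanding the recursion gives $\mathbf y^{(u)}_j=\sum_i\mathbf y_i\mathbf M_{ij}$.

Fix $\Delta\in[0,L-1]$ and let $\ell=L-\Delta$. Choose $b^L$ processors as *hosts*, and arrange them in a grid with $b^\Delta$ rows and with columns indexed by $\Sigma^\ell$.

If $N>b^L$, assign the other processors to hosts, at most $p$ per host. They send their data to their hosts in one initial round, and receive their results in one final round. After adding zero vectors, and zero rows and columns to $\mathbf A$, every host in this case is responsible for exactly $b$ indices.

Each column is thus responsible for $a$ indices, where $a=b^\Delta$ if $N=b^L$ and $a=b^{\Delta+1}$ otherwise. Concatenate the data of column $i$ into a *bundle* $\mathbf y_i$ of length $V=aW$. Let $\mathbf A_{ij}\in\mathbb F_q^{a\times a}$ be the block of $\mathbf A$ that leads from column $i$ to column $j$. The task is to apply
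$$\widehat{\mathbf A}=(\mathbf A_{ij}\otimes\mathbf I_W)_{i,j\in\Sigma^\ell}.$$

Suppose that $\widehat{\mathbf A}$ is a sum of at most $b^\Delta$ chains. Assign one to each row, and assign zero to any remaining rows. The framework has three phases.

1. Every column performs all-gather, so that each of its hosts holds the column's bundle.
2. Every row applies its own chain to the bundles.
3. Every column performs reduce-scatter. This adds the results of the rows and gives each host its part of the sum.

By (1), phases 1 and 3 each take $\Delta$ rounds and cost at most $V$. The initial and final rounds together cost at most $2W\le 2V$. This proves the following.

**Theorem 1.** *Suppose that $\widehat{\mathbf A}$ is a sum of at most $b^\Delta$ chains for every $\mathbf A$. Suppose also that the rows can apply these chains simultaneously, on a scheduling independent of $\mathbf A$, with costs $C_1'$ and $C_2'$. Then there is a universal algorithm with*
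$$C_1\le C_1'+2\Delta+\nu,\qquad C_2\le C_2'+4V,$$
*where $V\le b^{\Delta+1}W$.*

## IV. Universal all-to-all encode for long vectors

### A. Lower bounds

A scheduling defines a directed graph on the pairs $(v,t)$, where $v$ is a processor and $t\in[0,C_1]$. There is an edge from $(v,t-1)$ to $(v,t)$, and an edge from $(v,t-1)$ to $(v',t)$ for each message from $v$ to $v'$ in round $t$. All in-degrees and out-degrees are at most $b$. We call $(i,0)$ an input and $(j,C_1)$ an output.

**Lemma 1.** *Let $N=b^L$. Every universal algorithm with $C_1=L$, linear or not, has*
$$C_2\ge W\sum_{t=1}^L\min\{b^{t-1},b^{L-t}\}.$$

*Proof.* The algorithm computes the all-ones matrix, so each input reaches all $b^L$ outputs. At most $b^L$ paths of length $L$ leave an input or enter an output. Hence each input is joined to each output by exactly one path, and all the degree bounds are attained.

Take a message of round $t$. Let $\mathcal I$ be the set of inputs that reach its edge, and let $\mathcal J$ be the set of outputs reached from it. Then $|\mathcal I|=b^{t-1}$ and $|\mathcal J|=b^{L-t}$, and every path from $\mathcal I$ to $\mathcal J$ uses this edge.

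Choose $\mathbf A$ whose $\mathcal I\times\mathcal J$ submatrix has full rank, and set all data outside $\mathcal I$ to zero. The outputs in $\mathcal J$ are then a function of the message, and they take $q^{W\min\{|\mathcal I|,|\mathcal J|\}}$ values. Thus $m_t\ge W\min\{b^{t-1},b^{L-t}\}$. ∎

This sum equals the cost of prepare-and-shoot [1, Theorem 3]. The next lemma shows that a few more rounds are of little help to scalar algorithms.

**Lemma 2.** *For all $q$ and $W$, every universal scalar algorithm has*
$$C_2\ge\frac Wp\left(\frac{N}{6\,b^{\lceil C_1/2\rceil}}-1\right).$$

*Proof.* Let $\tau=\lfloor C_1/2\rfloor$, $B=b^{\lceil C_1/2\rceil}$ and $d=1+pC_2/W$. Fix $\mathbf A$. A processor holds at most $(W+pC_2)/e$ symbols of $\mathbb F_{q^e}$, counting its data and everything it receives. By averaging, some coordinate satisfies $\sum_vd_v\le Nd$, where $d_v$ is the number of its symbols held by $v$ after round $\tau$.

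Each such symbol is a linear form in the at most $B$ inputs that reach $(v,\tau)$. It contributes linearly to the at most $B$ outputs reached from $(v,\tau)$. Therefore
$$\mathbf A=\sum_v\sum_{c=1}^{d_v}\mathbf u_{v,c}^{\intercal}\,\mathbf u'_{v,c}, \tag{3}$$
where each vector is supported in a set of size at most $B$ that is determined by $v$ and the scheduling.

There are at most $\binom{\lfloor Nd\rfloor+N}{N}\le2^{2Nd}$ tuples $(d_v)$. For each tuple, the right side of (3) is a quadratic map in $P\le2NdB$ variables over $\overline{\mathbb F}_q$.

We use two standard consequences of Bézout's inequality [15], [16]. The closure of the image of such a map has dimension at most $P$ and degree at most $2^P$. An affine variety of dimension at most $P$ and degree $\delta$ has at most $\delta q^P$ points over $\mathbb F_q$. Each tuple thus accounts for at most $(2q)^P\le q^{4NdB}$ matrices.

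Universality now gives $N^2\le2Nd+4NdB\le6NdB$, which is the claim. ∎

### B. Rotate-and-sum

To use Theorem 1, we must write $\widehat{\mathbf A}$ as a sum of few chains. We begin with matrices for which a sum of rotated products tests the equality of $s$ symbols.

**Lemma 3.** *Let $Z$ be a set of $n$ elements of a field $\mathbb F$, and let $s\ge1$. There are matrices $\mathbf G_t(z)\in\mathbb F^{s^n\times s^n}$, for $t\in\mathbb Z_s$ and $z\in Z$, such that for all $z_0,\dots,z_{s-1}\in Z$,*
$$\sum_{r\in\mathbb Z_s}\mathbf G_r(z_r)\,\mathbf G_{r+1}(z_{r+1})\cdots\mathbf G_{r+s-1}(z_{r+s-1})=\begin{cases}\mathbf I&\text{if }z_0=\dots=z_{s-1},\\ \mathbf 0&\text{otherwise.}\end{cases} \tag{4}$$
*All subscripts are taken modulo $s$.*

*Proof.* For $s=1$ take $\mathbf G_0(z)=1$, so let $s\ge2$. Regard the elements of $Z$ as tokens that lie on $s$ piles. A *state* is a map $\omega:Z\to\mathbb Z_s$, and the states index a basis of row vectors $\mathbf e_\omega$.

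The matrix $\mathbf G_t(z)$ moves token $z$ from pile $t$ to pile $t+1$. If $\omega(z)\ne t$, set $\mathbf e_\omega\mathbf G_t(z)=\mathbf 0$. Otherwise set
$$\mathbf e_\omega\mathbf G_t(z)=\Bigg(\prod_{y\ne z:\ \omega(y)=t}\frac1{z-y}\Bigg)\mathbf e_{\omega'},$$
where $\omega'$ is the state after the move.

Apply the left side of (4) to $\mathbf e_\omega$. Term $r$ attempts the moves $r,r+1,\dots,r-1$ in this order, where move $t$ concerns token $z_t$. Say that the term *survives* if all its moves are possible.

*Case 1: all $z_t$ equal $z$.* Only the term $r=\omega(z)$ survives. It carries $z$ once around the piles, and so meets every other token exactly once. The result is $\kappa(z)\mathbf e_\omega$, where
$$\kappa(z)=\prod_{y\in Z\setminus\{z\}}(z-y)^{-1}.$$
This scalar is nonzero and does not depend on $\omega$.

*Case 2: the $z_t$ are not all equal.* Let $\mathcal B=\{t: z_t\ne z_{t-1}\}$. We claim that term $r$ survives if and only if
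$$r\in\mathcal B\qquad\text{and}\qquad\omega(z_t)=t\ \text{ for all }t\in\mathcal B. \tag{5}$$

Suppose that it survives. A token taken by move $t$ can next be taken only by move $t+1$. Hence the moves of any one token are consecutive in time. If $z_{r-1}=z_r$, that token would make the first move and the last, and therefore all of them. So $r\in\mathcal B$. For each $t\in\mathcal B$, move $t$ is the first move of $z_t$, and so $\omega(z_t)=t$.

Conversely, assume (5). The set $\mathcal B$ cuts the cyclic word $z_0\cdots z_{s-1}$ into constant runs. Distinct runs have distinct tokens, because these tokens start on distinct piles. Since $r\in\mathcal B$, each run is traversed whole, and it carries its token to the pile at which the next run begins. The term therefore survives, and its final state does not depend on $r$.

If no term survives, the sum is zero. Otherwise the surviving terms are exactly those with $r\in\mathcal B$, and we compare their coefficients. Put
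$$\theta_t=\prod_{y\ne z_t:\ \omega(y)=t}(z_t-y)^{-1},$$
where $\omega$ is the initial state. Only moves $t-1$ and $t$ touch pile $t$. Just before move $t$, this pile contains its initial tokens and, unless $t=r$, the additional token $z_{t-1}$.

The weight of move $t$ is therefore $\theta_t/(z_t-z_{t-1})$ if $t\in\mathcal B\setminus\{r\}$, and $\theta_t$ otherwise. The coefficient of term $r$ is
$$\Bigg(\prod_t\theta_t\prod_{t\in\mathcal B}\frac1{z_t-z_{t-1}}\Bigg)(z_r-z_{r-1}).$$
The first factor does not depend on $r$, and
$$\sum_{r\in\mathcal B}(z_r-z_{r-1})=\sum_{r\in\mathbb Z_s}(z_r-z_{r-1})=0.$$
Hence the terms cancel.

Finally, replacing $\mathbf G_0(z)$ by $\mathbf G_0(z)/\kappa(z)$ gives (4). ∎

We now let a token stand for the position of a block of $\mathbf A$. Sections IV and V use the next theorem with $k=1$. Larger values of $k$ will shorten the vectors in Section VI.

**Theorem 2.** *Partition $[\ell]$ into groups $E_1,\dots,E_k$ of size at most $\lambda$, where $\lambda\ge1$. Partition each $E_g$ into sets $D_{g,0},\dots,D_{g,s-1}$. Empty parts are allowed. Let*
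$$n=b^{2\lambda},\qquad W_0=\lceil\log_qn\rceil\,s^{kn}.$$
*If $W_0\mid W$, then for all blocks $\mathbf A_{ij}\in\mathbb F_q^{a\times a}$, the matrix $\widehat{\mathbf A}$ is a sum of $s^k$ chains. The segments of each chain are $D_0=\bigcup_gD_{g,0}$ and the sets $D_{g,t}$ with $t\ne0$, in an order that does not depend on $\mathbf A$.*

*Proof.* Let $e=\lceil\log_qn\rceil$, and apply Lemma 3 to an $n$-element set $Z\subseteq\mathbb F_{q^e}$. For each $g$, identify $Z_g=\Sigma^{E_g}\times\Sigma^{E_g}$ with a subset of $Z$.

Fix $i,j\in\Sigma^\ell$. For $t\ne0$, let $\mathbf H_{g,t}$ be the sum of $\mathbf G_t(z)$ over all $z\in Z_g$ that agree with $(i,j)$ on $D_{g,t}$. This matrix depends on $(i,j)$ only through $(i_{D_{g,t}},j_{D_{g,t}})$. For $r\in[s]$, put
$$\mathbf P_{g,r}=\mathbf H_{g,r}\cdots\mathbf H_{g,s-1},\qquad\mathbf Q_{g,r}=\mathbf H_{g,1}\cdots\mathbf H_{g,r-1},$$
with empty products equal to $\mathbf I$. Expanding the sums and using (4), we get for every $z\in Z_g$
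$$\sum_{r=1}^s\mathbf P_{g,r}\,\mathbf G_0(z)\,\mathbf Q_{g,r}=\begin{cases}\mathbf I&\text{if $z$ agrees with $(i,j)$ on }E_g\setminus D_{g,0},\\ \mathbf 0&\text{otherwise.}\end{cases} \tag{6}$$

Define
$$\boldsymbol\Phi(i_{D_0},j_{D_0})=\sum_{(i',j')}\mathbf A_{i'j'}\otimes\bigotimes_{g=1}^k\mathbf G_0(i'_{E_g},j'_{E_g}),$$
where $(i',j')\in\Sigma^\ell\times\Sigma^\ell$ ranges over the pairs that agree with $(i,j)$ on $D_0$. Then
$$\sum_{(r_1,\dots,r_k)\in[s]^k}\Big(\mathbf I_a\otimes\bigotimes_g\mathbf P_{g,r_g}\Big)\,\boldsymbol\Phi(i_{D_0},j_{D_0})\,\Big(\mathbf I_a\otimes\bigotimes_g\mathbf Q_{g,r_g}\Big)=\mathbf A_{ij}\otimes\mathbf I_{s^{kn}}. \tag{7}$$
Indeed, the contribution of $(i',j')$ is the Kronecker product of $\mathbf A_{i'j'}$ with $k$ instances of (6). It vanishes unless $(i',j')=(i,j)$.

Each outer factor in (7) is a product of matrices $\mathbf H_{g,t}$, each acting on its own Kronecker factor. In every summand, each $\mathbf H_{g,t}$ occurs exactly once. Every summand is therefore a chain with the stated segments.

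To return to $\mathbb F_q$, replace each element of $\mathbb F_{q^e}$ by its $e\times e$ multiplication matrix over $\mathbb F_q$. This ring homomorphism sends $c\in\mathbb F_q$ to $c\mathbf I_e$, so it turns the right side of (7) into $\mathbf A_{ij}\otimes\mathbf I_{W_0}$. Lastly, take the Kronecker product of every factor with $\mathbf I_{W/W_0}$. ∎

**Remark 1.** Let $k=1$ and $s=2$, and arrange the indices in a two-dimensional array. The theorem writes $\widehat{\mathbf A}=\mathbf X\mathbf Y+\mathbf Y\mathbf X$, where $\mathbf X$ mixes only within rows of the array and $\mathbf Y$ mixes only within columns. For $p=1$, half of the hosts apply $\mathbf X$ first, the other half apply $\mathbf Y$ first, and the results are added.

Next we apply a chain using one round per digit. Each segment is handled by prepare-and-shoot with matrix coefficients.

**Lemma 4.** *A chain with $u$ segments, each of size at most $h$, can be applied to bundles of length $V$ in $\ell$ rounds. Every message has length at most $b^{(h-1)/2}V$, and $C_2\le4u\,b^{(h-1)/2}V$. The scheduling depends only on the ordered segments and on $V$.*

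*Proof.* Consider step (2) for a segment $D$ with function $\mathbf F$. An empty segment needs no communication. Otherwise, split $D$ into parts $D'$ and $D''$ of sizes $\lceil|D|/2\rceil$ and $\lfloor|D|/2\rfloor$. We suppress the digits outside $D$.

After an all-gather along $D'$, processor $(j',i'')$ holds $\mathbf y_{(i',i'')}$ for every $i'$. For every $j''$, it computes
$$\sum_{i'}\mathbf y_{(i',i'')}\,\mathbf F\big((i',i''),(j',j'')\big).$$
A reduce-scatter along $D''$ adds these vectors over $i''$ at processor $(j',j'')$, which completes the step in $|D|$ rounds.

By (1), the longest message has length $b^{\lceil|D|/2\rceil-1}V\le b^{(h-1)/2}V$. Each of the two geometric sums of message lengths is at most twice this value. ∎

We can now combine the pieces. The digits are divided into $s$ segments, and each row of the grid processes them in a different cyclic rotation.

**Theorem 3.** *Let $\Delta\in[0,L-1]$, $s=b^\Delta$ and $W\ge2^{N^2}$. Over every finite field, there is a universal linear all-to-all encode algorithm with*
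$$C_1\le L+\Delta+\nu,\qquad C_2=O\!\left(s\cdot\min\{s^2,\log N\}\cdot N^{1/(2s)}\,W\right).$$

*Proof.* Use Theorem 2 with $k=1$, $\lambda=\ell$, and $s$ segments of size at most $h=\lceil\ell/s\rceil$. Here $n=b^{2\ell}\le N^2/s^2$. Since $(\log_2s)/s^2\le1/4$ for all integers $s\ge1$, we have
$$b^hW_0\le N\cdot2N\cdot2^{N^2/4}\le2^{N^2}. \tag{8}$$
Pad the data with zeros to a multiple of $W_0$. This at most doubles $W$.

Theorem 2 gives $s$ chains, one for each row. By Lemma 4, the rows apply them in $C_1'=\ell$ rounds, on a scheduling independent of $\mathbf A$. Since $h-1<\ell/s$, every message has length at most $N^{1/(2s)}V$.

It follows that $C_2'\le\ell N^{1/(2s)}V$. Moreover, $C_2'$ is at most the sum of the costs of the $s$ rows, which is at most $4s^2N^{1/(2s)}V$. Theorem 1 with $V=O(sW)$ completes the proof. ∎

Taking $\Delta=\lceil\log_bL\rceil$ gives $L\le s<bL$ and $N^{1/(2s)}\le b$. This yields the following.

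**Corollary 1.** *If $W\ge2^{N^2}$, then over every finite field there is a universal linear algorithm with*
$$C_1\le L+\lceil\log_bL\rceil+\nu,\qquad C_2=O(W\log^2N).$$

**Remark 2.** Let $p=1$ and $N=2^L$. The optimal $C_2/W$ in $L$ rounds has order $N^{1/2}$. For $W\ge 2^{N^2}$, one, two and three added rounds give $O(N^{1/4})$, $O(N^{1/8})$ and $O(N^{1/16})$. Universal scalar algorithms remain at $\Omega(N^{1/2})$ in all these cases. The Appendix shows that our exponents are optimal for the communication pattern that we use.

## V. Algorithm with logarithmic overhead

With a fixed number of segments, Lemma 4 uses messages that are polynomially longer than a bundle. To avoid this, we make each segment local to a processor while it is being processed. The next segment is brought in during the same rounds in which the previous one is sent out.

**Lemma 5.** *Let $h\ge1$, and let each bundle $\mathbf y_i$, of length $V$, consist of $b^h$ equal pieces $\mathbf y_{i,c}$, for $c\in\Sigma^h$. A chain whose segments have size at most $h$ can be applied to $(\mathbf y_{i,c})_i$, for all $c$ simultaneously, in $\ell+h+1$ rounds with messages of length at most $V$. The scheduling does not depend on the chain's coefficients.*

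*Proof.* A piece is indexed by $\ell+h$ digit positions. A *layout* declares $h$ of these positions local, and matches the other $\ell$ with the digits of the processor address. A piece is stored at the address spelled by its non-local digits. Initially, the positions of $c$ are local.

A local position and a non-local position can trade roles in one round. Each processor sorts its pieces into $b$ classes by their value in the local position. It sends class $\sigma$ to the processor whose address is obtained by setting the relevant digit to $\sigma$. It thus keeps one class, and it sends and receives $p$ messages of length $V/b$.

List the positions cyclically as $c_1,\dots,c_h,d_1,\dots,d_\ell$, where the $d$'s run through the segments in the order of the chain. In round $\tau\in[\ell+h]$, position number $\tau$ stops being local and position number $\tau+h$, counted cyclically, becomes local.

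After round $\tau\le\ell$, the local positions are the $h$ consecutive ones that end at $d_\tau$. If a segment ends at $d_\tau$, it is now entirely local, and step (2) for it requires no communication. Steps for empty segments are performed locally when their turn comes.

After $\ell+h$ rounds, the positions of $c$ are local again. Each processor then holds one whole output bundle. One more round permutes these bundles to their destinations. ∎

Use the same $s$ chains as in Theorem 3, with $h=\lceil\ell/s\rceil$. By (8), padding $W$ to a multiple of $b^hW_0$ at most doubles it. Cut every data vector into $b^h$ pieces, and apply Theorem 2 with vector length $W/b^h$. Lemma 5 gives $C_1'=\ell+h+1$ and $C_2'\le(2\ell+1)V$. Theorem 1 then gives the following.

**Theorem 4.** *Let $\Delta\in[0,L-1]$, $s=b^\Delta$ and $W\ge2^{N^2}$. Over every finite field, there is a universal linear algorithm with*
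$$C_1\le\left(1+\frac1s\right)L+\Delta+2+\nu,\qquad C_2=O(sW\log N).$$

**Remark 3.** The case $s=1$ is essentially the transposition method. For fixed $\varepsilon\in(0,1)$, let $s$ be the least power of $b$ that is at least $2/\varepsilon$. Then $C_1\le(1+\varepsilon)L$ for large $N$, and $C_2=O(\varepsilon^{-1}W\log N)$. For these vector lengths, every matrix is computed with nearly the rounds, and a constant multiple of the bandwidth, of the Fourier algorithm of [1].

## VI. Encoding vectors of polynomial length

The length $W_0$ in Theorem 2 is doubly exponential in the size of a group, but only singly exponential in the number of groups. We therefore use many small groups.

**Theorem 5.** *Let $\lambda\ge1$ be an integer, $m=(\lambda+1)^{\lceil L/\lambda\rceil}$ and $\Delta=\lceil\log_bm\rceil$. Suppose that $\Delta<L$ and $W\ge b^{2\lambda}m^{b^{2\lambda}}$. Over every finite field, there is a universal linear algorithm with*
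$$C_1\le L+\Delta+\nu,\qquad C_2=O(mW\log N).$$

*Proof.* Divide the $\ell=L-\Delta$ digits into $k=\lceil L/\lambda\rceil$ groups of size at most $\lambda$. Use Theorem 2 with $s=\lambda+1$, taking every $D_{g,0}$ empty and every other $D_{g,t}$ of size at most one. Then $W_0\le b^{2\lambda}m^{b^{2\lambda}}\le W$, so padding at most doubles $W$.

We obtain $m\le b^\Delta$ chains. By Lemma 4 with $h=1$, the rows apply them in $\ell$ rounds with messages of length at most $V=O(mW)$. Now apply Theorem 1. ∎

**Corollary 2.** *For every $p$ and $\varepsilon>0$ there is a constant $c$ with the following property. For all sufficiently large $N$, all $W\ge N^c$ and every finite field, there is a universal linear algorithm with $C_1\le(1+\varepsilon)L$ and $C_2\le WN^\varepsilon$.*

*Proof.* Fix $\lambda$ such that $\gamma=\log_b(\lambda+1)/\lambda$ is less than $\min\{\varepsilon,1\}$. Then $m\le(\lambda+1)N^\gamma$ and $\Delta\le\gamma L+O(1)$. The length required by Theorem 5 is polynomial in $N$, and $C_2=O(WN^\gamma\log N)$. ∎

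**Remark 4.** For fixed $k$ and large $N$, taking $\lambda=\lceil L/k\rceil$ gives $C_1=L+O(\log\log N)$ and $C_2=O(W\log^{k+1}N)$. The required length is then $\exp(O(N^{2/k}\log\log N))$. Thus, for every fixed $\delta>0$, length $2^{N^\delta}$ suffices for polylogarithmic overhead with $O(\log\log N)$ added rounds.

## VII. Discussion and Future Work

For sufficiently long vectors, all-to-all encode can be completed within $O(\log\log N)$ rounds of the lower bound on $C_1$ and, at the same time, within a factor $O(\log^2N)$ of the lower bound on $C_2$. This covers every linear code, including systematic Reed–Solomon and Lagrange codes with arbitrary evaluation points. The results concern communication only. The vector lengths, including the degree of the polynomial in Corollary 2, are too large for practical use.

Three questions remain open. First, for fixed $\Delta\ge1$, we do not know whether a different scheduling can beat the exponent $1/(2b^\Delta)$. Second, we do not know whether polynomial length suffices for polylogarithmic overhead in $(1+o(1))L$ rounds. Third, we make no claim that the remaining logarithmic factors are optimal.

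## Appendix: Optimality within the framework

Let $N=b^L$, $s=b^\Delta$ and $\ell=L-\Delta$. A *grid scheduling* begins and ends with $\Delta$ rounds inside the columns of the grid of Section III. In the $\ell$ rounds between them, each row communicates along every digit once, in an order of its own. The algorithm of Theorem 3 has this form.

**Lemma 6.** *Every universal algorithm on a grid scheduling, linear or not, has*
$$W+pC_2\ge W\,b^{\lfloor\ell/(2s)\rfloor}.$$

*Proof.* Let $u=\lfloor\ell/(2s)\rfloor$. Let $D$ be the union, over all rows, of the first $u$ digits used by the row, so that $|D|\le\ell/2$. Let $\mathcal I$ be the set of columns that are zero outside $D$, and let $\mathcal J$ be the set of columns that are zero on $D$. Then $|\mathcal I|\le|\mathcal J|$.

Choose $\mathbf A$ whose submatrix from the processors of $\mathcal I$ to the processors of $\mathcal J$ has rank $s|\mathcal I|$. Set all other data to zero.

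A path from $\mathcal I$ to $\mathcal J$ stays in one row during the middle phase. After round $\Delta+u$, its column is zero outside $D$, because those digits have not yet changed. Its column is also zero on the first $u$ digits of that row, because those digits will not change again.

Hence $s|\mathcal I|b^{-u}$ vertices at that time meet all such paths. Each of them holds at most $W+pC_2$ symbols. Together they determine the outputs in $\mathcal J$, which take $q^{s|\mathcal I|W}$ values. Therefore $s|\mathcal I|W\le s|\mathcal I|b^{-u}(W+pC_2)$. ∎

For fixed $\Delta$, large $N=b^L$ and $W\ge2^{N^2}$, Lemma 6 and Theorem 3 show that the optimal cost of a universal algorithm on a grid scheduling is $\Theta(WN^{1/(2b^\Delta)})$.
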